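# The Lipschitz Constant of Deep Random ReLU Networks with Biases: Exact Order and Leading Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recent paper [1] proves that a wide ReLU network with Gaussian weights, input dimension $d$, depth $L$ and no biases has a Lipschitz constant of order $\sqrt{d\log(eL)}$. When biases are present, the upper bound in [1] grows like $\sqrt L$ and depends on the width, and the true order is left undetermined. We close this gap. For independent symmetric biases, with no assumption on their scales, tails or densities, the order is still $\sqrt{d\log(eL)}$. A width of order $dL\log(eL)$ suffices, whereas [1] requires $dL^6\log(eL)$ even without biases. We also find the leading constant. As the depth grows, and at widths much larger than $dL\log L$, the Lipschitz constant lies asymptotically between $\sqrt{2(d-1)\log L}$ and $\sqrt{2d\log L}$, and both values are attained. The results extend to every norm on the input space.

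**Index Terms**—Adversarial robustness, deep learning, Lipschitz constant, random initialization, ReLU networks.

## I. Introduction

Deep neural networks can change their output drastically under small perturbations of the input [2], and the Lipschitz constant is the standard measure of this worst-case sensitivity. To understand its size at the start of training, the paper [1] studies networks with the Gaussian initialization of He et al. [3]. For input dimension $d$, depth $L$ and width $N\gtrsim dL^6\log(eL)$, it shows that a network without biases has a Euclidean Lipschitz constant of order $\sqrt{d\log(eL)}$.

For networks with biases, the picture in [1] is incomplete. Its upper bounds require symmetric biases with bounded densities. Even for a fixed sub-exponential distribution, they "differ from the lower bounds by a factor that has square-root dependence on the depth and logarithmic dependence on the width." The loss arises because the network is compared with its zero-bias counterpart. That comparison works only for inputs of very large norm, and for the other inputs the authors note that "we can no longer expect" it to hold. It is therefore left open whether biases make the growth in depth polynomial rather than logarithmic.

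Earlier papers leave the same question open. The order $\sqrt d$ for one hidden layer is found in [4], together with an upper bound for deep networks that is exponential in $L$. For zero biases, the bound $\sqrt{d\log N}$ is proved in [5] at width about $d^4L$. The gradient at a single input is well understood [6], but the Lipschitz constant is a supremum over all inputs. None of these papers identifies the leading constant of this supremum.

In this work, we show that symmetric biases never change the order, and that for deep networks

$$
(1-o(1))\sqrt{2(d-1)\log L}\;\le\;\mathrm{Lip}_2\;\le\;(1+o(1))\sqrt{2d\log L}
$$

as soon as $N/(dL\log L)\to\infty$. Section II proves the upper bound by showing that the activation patterns form roughly $L^d$ clusters at most, whatever the sizes of the biases. Section III proves the lower bound by showing that inputs at an angle much larger than $1/L$ have almost uncorrelated derivatives. Section IV shows that both constants are attained and that symmetry cannot be dropped.

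## II. Problem Definition and the Improved Upper Bound

Let $d\ge2$ and $L\ge1$, and let $\rho(t)=\max(t,0)$ act componentwise. The network $\Phi:\mathbb R^d\to\mathbb R$ is given by

$$
f_0(x)=x,\quad z_l(x)=W_lf_{l-1}(x)+b_l,\quad f_l(x)=\rho(z_l(x)),\quad \Phi(x)=g^Tf_L(x).
$$

The matrices $W_1\in\mathbb R^{N\times d}$ and $W_2,\dots,W_L\in\mathbb R^{N\times N}$ have $\mathcal N(0,2/N)$ entries, and $g\sim\mathcal N(0,I_N)$. Each bias entry has an arbitrary symmetric distribution, which may vary from one neuron to another. All entries are independent.

We write $\|\cdot\|$ for the Euclidean and operator norms. For a norm $\|\cdot\|_X$ on $\mathbb R^d$, put

$$
\mathrm{Lip}_X(\Phi)=\sup_{x\ne x'}\frac{|\Phi(x)-\Phi(x')|}{\|x-x'\|_X},\qquad R_X=\max_{v\neq0}\frac{\|v\|}{\|v\|_X}.
$$

For the $\ell^p$ norm we use the subscript $p$, so that $R_p=\max(1,d^{1/2-1/p})$. The best known bounds are as follows.

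**Theorem ([1, Sections 1.1 and 1.2]).** *If the biases vanish and $N\gtrsim dL^6\log(eL)$, then $\mathrm{Lip}_p(\Phi)\asymp R_p\sqrt{d\log(eL)}$ with high probability. If the biases follow a fixed symmetric sub-exponential law with bounded density and the network is sufficiently wide, then with high probability*

$$
R_p\sqrt{d\log(eL)}\lesssim \mathrm{Lip}_p(\Phi)\lesssim R_p\sqrt d\,\big(\sqrt L+\sqrt{\log N}\big).\tag{1}
$$

We do not use this theorem. As in [1], our upper bound ends with a chaining argument, but we work with the biased network directly. Bernstein's inequality, Gaussian concentration, the Sudakov–Fernique inequality and the usual facts about nets can be found in [7].

The letters $C,c$ denote positive absolute constants that may change from line to line. Define

$$
n=NL,\quad \Lambda=\log(eL),\quad H(s)=s\log\frac{en}{s},\quad K=H(d),\quad \tau=\frac{d}{en}=e^{-K/d},\quad \eta=\sqrt{\frac{LK}{N}}.
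$$

Throughout, we assume

$$
N\ge C_0\,dL\Lambda \tag{2}
$$

for a large absolute constant $C_0$. If $N=a\,dL\Lambda$, then

$$
\eta^2\le(3+\log a)/a,\tag{3}
$$

so $\eta$, $\tau$ and $d/N$ are as small as we need. The function $H$ is increasing and concave on $[0,n]$, and there are at most $e^{H(s)}$ sets of at most $s$ neurons. Also, $\max(d\Lambda,\log(en))\le K\le n$.

Write the bias of neuron $j=(l,i)$ as $\sigma_j\beta_j$, where $\beta_j\ge0$ and the $\sigma_j$ are independent fair signs. We condition on the $\beta_j$ and treat them as arbitrary fixed numbers. Let $w_j$ be the incoming weight vector of neuron $j$, and let $h_j(x)=(z_l(x))_i$. Call $j$ *active* at $x$ if $h_j(x)>0$, or if $h_j(x)=0$ and $\sigma_j=1$. With this rule, negating $(w_j,\sigma_j)$ always reverses the activity of $j$. The set $P(x)$ of active neurons is the *pattern* at $x$.

For any set $P$ of neurons, let $D_l^P$ be its diagonal indicator matrix in layer $l$, and put

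$$
J_0^P=I,\qquad J_l^P=D_l^PW_l\cdots D_1^PW_1 .
$$

Replacing $\rho$ by $D_l^P$ in each layer gives an affine network, with pre-activations $h_j^P(x)$. By induction on the layers, $P(x)=P$ if and only if the activity rule applied to the numbers $h_j^P(x)$ returns $P$. Hence each set $\{x:P(x)=P\}$ is convex, and $f_l$ is affine on it with linear part $J_l^P$. Splitting a segment along these sets gives

$$
\mathrm{Lip}_2(\Phi)\le\max_{x\ne0}\big\|(J_L^{P(x)})^Tg\big\|.\tag{4}
$$

In the same way, the Lipschitz constants of $f_l$ and $z_l$ are bounded by the norms of their linear parts.

We begin with a single input, using a sign symmetry familiar from [6]. Call unit vectors $u_0,\dots,u_{L-1}$ *adapted* if $u_l$ depends only on the first $l$ layers.

**Lemma 1.** *Fix $x\ne0$, adapted unit vectors $u_l$, and $K\le t\le cN/L$. With probability at least $1-Ce^{-t}$:*

*(a) $\big|\sum_{l=k}^m\log\|D_l^{P(x)}W_lu_{l-1}\|^2\big|\le C\sqrt{Lt/N}$ for all $k\le m$;*

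*(b) $\sum_{(l,i)\in S}(W_lu_{l-1})_i^2\le C(H(|S|)+t)/N$ for all sets $S$ of neurons;*

*(c) $\|f_l(x)\|\ge\|x\|/2$ for all $l$.*

*Proof.* The $n$ variables $\gamma_{li}=\sqrt{N/2}\,(W_lu_{l-1})_i$ are independent standard Gaussians. Negating $(w_j,\sigma_j)$ preserves $\gamma_j^2$ and reverses the activity of $j$. The squared norms in (a) are therefore independent copies of

$$
Q=\frac2N\sum_{i=1}^N\xi_i\gamma_i^2,
$$

where the $\xi_i$ are fair $\{0,1\}$ coins independent of the $\gamma_i$.

Apply Bernstein's inequality to each of the at most $L^2\le e^{2t}$ intervals of layers. With probability at least $1-Ce^{-t}$, every interval of length $m$ has $|\sum(Q_l-1)|\le C\sqrt{mt/N}$. In particular, $|\log Q_l-(Q_l-1)|\le Ct/N$ for each $l$, and (a) follows.

For (b), we have $\mathbb E\exp(\sum_S\gamma_j^2/4)\le e^{|S|}$. Thus $\sum_S\gamma_j^2>8H(|S|)+8t$ has probability at most $e^{-H(|S|)-2t}$. A union bound over $S$ gives (b).

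For (c), condition on the first $l-1$ layers. The activity of a neuron $j$ in layer $l$ is a fair coin independent of $|h_j(x)|$. Moreover, $|h_j(x)|$ stochastically dominates $|w_j^Tf_{l-1}(x)|$, since a centered interval has the largest Gaussian measure among intervals of its length. So $\|f_l(x)\|^2/\|f_{l-1}(x)\|^2$ conditionally dominates $Q$. Couple these ratios successively with independent copies of $Q$, and apply the estimate in (a). ∎

**Lemma 2.** *Let $w\sim\mathcal N(0,\frac2NI)$, $b\in\mathbb R$ and $a\ne0$. Then*

$$
\mathbb P\big(|w^Ta+b|\le s\|a\|/\sqrt N\big)\le s .
$$

*For any $a'$, the signs of $w^Ta+b$ and $w^Ta'+b$ differ with probability at most $2\|a-a'\|/\|a\|$.*

*Proof.* The first claim follows from the maximum of the Gaussian density. For the second, rescale so that $w$ is standard and $\|a\|=1$. We may assume $a'=(1+p)a+qe$, where $e\perp a$ is a unit vector and $p^2+q^2\le1/4$. The signs differ only if $w^Ta$ lies between $-b$ and $-(b+q\,w^Te)/(1+p)$.

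The standard Gaussian density at $s$ is at most $\min(0.4,1/(4|s|))$. The interval between $-b$ and $-b/(1+p)$ thus has measure at most $|\log(1+p)|/4\le|p|/2$. The remaining interval has expected measure at most $0.8|q|$. ∎

We will use Lemma 2 through the following count. Attach to each neuron an event determined by its layer and the earlier ones. Suppose that, given the earlier layers, the events of one layer are independent and have probabilities at most $p$. A union bound over sets of $s$ neurons gives

$$
\mathbb P(\text{at least }s\text{ events occur})\le(enp/s)^s.\tag{5}
$$

Next we pass from one input to all inputs. Since the biases may have arbitrary scales, we need a net adapted to them. Let $\mathcal U$ be a $\tau^3$-net of the unit sphere with $|\mathcal U|\le(3/\tau^3)^d\le e^{4K}$, and let

$$
\mathcal I=\bigcup_{k:\,\beta_k>0}\big[\log\beta_k-n^3-1,\ \log\beta_k+n^3+1\big].
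$$

On each of these intervals, place a grid of spacing at most $\tau^3$ that includes both endpoints. Let $\mathcal R$ consist of the exponentials of the grid points, or let $\mathcal R=\{1\}$ if $\mathcal I$ is empty. We can arrange $|\mathcal R|\le4n^4\tau^{-3}\le e^{7K}$. The deterministic set

$$
\mathcal Y=\{ru:r\in\mathcal R,\ u\in\mathcal U\}
$$

then has at most $e^{11K}$ points. For a neuron $j$, a set $P$ and $u\in\mathcal U$, write

$$
h_j^P(ru)=Ar+B,\tag{6}
$$

and call $A$ the *slope*.

The next proof treats nearby patterns as sparse modifications of one another. This idea appears in [8] and [5].

**Lemma 3.** *There is an event $\mathcal E$, determined by the hidden layers and of probability at least $1-Ce^{-K}$, on which the following hold for all $x,x'\neq0$ and all $l$.*

*(i) $|P(x)\triangle P(y)|\le13d$ for some $y\in\mathcal Y$. In particular, there are at most $e^{24K}$ such patterns $P(x)$.*

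*(ii) All singular values of $J_l^{P(x)}$ lie in $[1-C\eta,1+C\eta]$.*

*(iii) $\|J_L^{P(x)}-J_L^{P(x')}\|^2\le C\big(H(|P(x)\triangle P(x')|)+K\big)/N$.*

*(iv) All slopes in (6) with $P=P(x)$ are nonzero, and $\|f_l(y)\|\ge\|y\|/2$ for all $y\in\mathcal Y$.*

*Proof.* Let $\mathcal P=\{P(y)\triangle S:y\in\mathcal Y,\ |S|\le13d\}$. This family is indexed by a deterministic set of at most $e^{24K}$ pairs $(y,S)$. We first prove the matrix bounds on $\mathcal P$, and then show that $\mathcal P$ contains every $P(x)$.

*Step 1: bounds on $\mathcal P$.* Fix the indices of $P=P(y)\triangle S$ and of another $P'\in\mathcal P$. Fix also $v$ in a $1/4$-net of the unit sphere of size at most $9^d\le e^K$. Put

$$
a_l=J_l^Pv,\qquad a_l'=J_l^{P'}v,\qquad \Delta_l=a_l-a_l'.
$$

The directions of these vectors are adapted, where a zero vector is assigned a fixed direction. Apply Lemma 1 at $y$, with $t=50K$, to the directions of $a_l$ and to those of $\Delta_l$. There are at most $e^{49K}$ choices of $(P,P',v)$, so all conclusions hold together with probability at least $1-Ce^{-K}$.

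Replacing $P(y)$ by $P$ changes the squared norms in Lemma 1(a) by a total of at most $CK/N$, by part (b). Each of those squared norms is at least $1/2$. Hence (a) also holds for $P$, with the bound $C\eta$. It follows that $|\|a_l\|^2-1|\le C\eta$, and the net gives $\|(J_l^P)^TJ_l^P-I\|\le C\eta$. This is (ii) on $\mathcal P$. Part (b), applied to a whole layer, also gives

$$
\|W_lJ_{l-1}^P\|^2\le C\Lambda\le CL.\tag{7}
$$

Separating the coordinates on which $P$ and $P'$ agree from the others, we have

$$
\|\Delta_l\|^2\le\|D_l^PW_l\Delta_{l-1}\|^2+\sum_{i:\,(l,i)\in P\triangle P'}\big[(W_la_{l-1})_i^2+(W_la'_{l-1})_i^2\big].
$$

The first term is $\|\Delta_{l-1}\|^2$ times a factor, and by (a) every product of consecutive factors is at most $2$. Unrolling the recursion from $\Delta_0=0$ and using (b) gives (iii) on $\mathcal P$.

A slope equals $w_j^TJ_{l-1}^Pu$. Almost surely, for all of the finitely many triples $(j,P,u)$, it is nonzero whenever $J_{l-1}^Pu\ne0$. Together with (ii) and Lemma 1(c), this gives (iv) on $\mathcal P$.

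*Step 2: few small pre-activations.* For $y\in\mathcal Y$, let

$$
Z(y)=\{j:|h_j(y)|\le\tau^2\|y\|/\sqrt N\}.
$$

For $j$ in layer $l$, consider the event that $j\in Z(y)$ and $\|f_{l-1}(y)\|\ge\|y\|/2$. By Lemma 2, its conditional probability is at most $2\tau^2$. By (5), at least $12d$ of these events occur with probability at most $\tau^{12d}=e^{-12K}$. Outside a further event of probability $e^{-K}$, we thus have $|Z(y)|\le12d$ for all $y\in\mathcal Y$.

*Step 3: the radii at which neurons switch.* We claim that, with probability at least $1-e^{-K}$, every triple $(j,P,u)$ with $AB\ne0$ satisfies

$$
\big|\log|B/A|-\log\beta_k\big|\le n^3\quad\text{for some }k\text{ with }\beta_k>0.\tag{8}
$$

Here $P$ ranges over all sets of neurons. Condition on the signs $\sigma_j$. Then $A$ and $B$ are polynomials of degree at most $L$ in the weights. If $j$ lies in layer $l$ and $P$ has $n_k$ neurons in layer $k$, then

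$$
\mathbb EA^2=\frac2N\prod_{k<l}\frac{2n_k}N,\qquad
\mathbb EB^2=\beta_j^2+\sum_{(m,i)\in P,\ m<l}\beta_{(m,i)}^2\,\frac2N\prod_{m<k<l}\frac{2n_k}N .
$$

The first expression, and each coefficient of a $\beta^2$ in the second, is zero or lies in $[N^{-L},2^L]$. So when both moments are nonzero, $\frac12\log(\mathbb EB^2/\mathbb EA^2)$ is within $\frac12\log(n(2N)^L)\le n^3/3$ of some $\log\beta_k$.

The Carbery–Wright inequality [9] states that a nonzero polynomial $Q$ of degree at most $L$ in independent Gaussians satisfies $\mathbb P(|Q|\le s\sqrt{\mathbb EQ^2})\le CLs^{1/L}$. Together with Markov's inequality, it gives

$$
\mathbb P\big(\big|\log|Q|-\tfrac12\log\mathbb EQ^2\big|>n^3/3\big)\le Cne^{-n^2/3}.
$$

There are at most $2n2^ne^{4K}\le e^{7n}$ polynomials to consider, and (8) follows.

Let $\mathcal E$ be the intersection of the events in Steps 1–3. We show that on $\mathcal E$, every $x\ne0$ has points $y\in\mathcal Y$ and $\tilde y$ such that

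$$
\|x-\tilde y\|\le2\tau^3\|\tilde y\|,\qquad P(\tilde y)=P(y),\qquad |h_j(\tilde y)|>\frac{\tau^2\|\tilde y\|}{3\sqrt N}\ \text{ for } j\notin Z(y).\tag{9}
$$

Put $r=\|x\|$, and choose $u\in\mathcal U$ within $\tau^3$ of $x/r$. If $\log r\in\mathcal I$, let $\log r'$ be the nearest grid point and take $y=\tilde y=r'u$.

Otherwise, $\log r$ lies in a component of the complement of $\mathcal I$. Let $\log r'$ be its right endpoint if that is finite, and its left endpoint if not. If $\mathcal I$ is empty, let $r'=1$. Take $y=r'u$ and $\tilde y=ru$. For $P=P(y)$ and each $j$, the slope is nonzero, so (8) leaves two cases:

$$
|B/A|\le\tfrac12\min(r,r'),\qquad\text{or}\qquad |B/A|\ge2r'\ge2r.
$$

In both cases, $A+B/r$ and $A+B/r'$ have the same nonzero sign, and $|A+B/r|\ge|A+B/r'|/3$. This proves (9).

*Step 4: every pattern lies in $\mathcal P$.* We show by induction on $l$ that, for all $x\ne0$ and the corresponding $y$, the patterns $P(x)$ and $P(y)$ differ in at most $13d$ neurons of the first $l$ layers. This is trivial for $l=0$.

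If it holds for $l-1$, then (7) shows that $z_1,\dots,z_l$ are $\sqrt{CL}$-Lipschitz on $\mathbb R^d$. A neuron outside $Z(y)$ whose activity differs at $x$ and $\tilde y$ satisfies $|h_j(x)-h_j(\tilde y)|\ge|h_j(\tilde y)|$. By (9), the first $l$ layers contain at most

$$
L\cdot\frac{9N}{\tau^4}\cdot CL\cdot4\tau^6\le \frac{Cd^2}N\le d
$$

such neurons. Adding the at most $12d$ neurons of $Z(y)$ completes the induction. ∎

The number of patterns in Lemma 3(i) still depends on $N$. The next lemma shows that the number of clusters of patterns does not. Its proof includes a bound on the expected number of breakpoints along a ray. Bounds of this kind were obtained in [10] under a density assumption on the biases.

**Lemma 4.** *For each $\delta\in[K/N,1]$ there is a random variable $m(\delta)$, determined by the hidden layers, with $\mathbb E\,m(\delta)\le(12L/\delta)^d$. With probability at least $1-Ce^{-K}$, the following holds for all such $\delta$. There is a set of at most $m(\delta)$ patterns of nonzero inputs such that every $P(x)$, $x\neq0$, differs from one of them in at most $C\delta N$ neurons. If the biases vanish, one can take $m(\delta)=(12L/\delta)^{d-1}$.*

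*Proof.* First take $y=ru$ and $y'=ru'$ with $r\in\mathcal R$ and $u,u'\in\mathcal U$. On $\mathcal E$, we have $\|f_l(y)\|\ge r/2$ and $\|f_l(y)-f_l(y')\|\le2r\|u-u'\|$. Consider the event that these two inequalities hold in layer $l$ and that a given neuron of layer $l+1$ has different activities at $y$ and $y'$. By Lemma 2, its conditional probability is at most $8\|u-u'\|$. Apply (5) with $s=\lceil8e^2n\|u-u'\|+23K\rceil$ to all of the at most $e^{22K}$ pairs. With probability at least $1-Ce^{-K}$, the event $\mathcal E$ holds and

$$
|P(ru)\triangle P(ru')|\le C(n\|u-u'\|+K)\quad\text{for all such }r,u,u'.\tag{10}
$$

Now fix $u\in\mathcal U$. Let $\nu_u$ count the pairs $(j,r)$ with $r>0$ such that $h_j(ru)=0$ and the slope for $P=P(ru)$ is nonzero. We claim that

$$
\mathbb E\,\nu_u\le n.\tag{11}
$$

Fix $j$, and fix a subset $P$ of the $m$ neurons in the layers before $j$. Let $E_P$ be the event that $A\ne0$, that $r^*=-B/A$ is positive, and that the pattern of those layers at $r^*u$ is $P$.

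For each of the $m$ neurons $k$, consider the operation that negates $w_k$, $\sigma_k$ and all outgoing weights of $k$. These operations commute and preserve the distribution. The operation for $k$ negates $h_k^P$ and leaves the other pre-activations of the affine network unchanged. It therefore fixes $r^*$ and reverses the outcome of the activity rule at $k$ alone. Hence at most one of the $2^m$ configurations in an orbit lies in $E_P$, and $\mathbb P(E_P)\le2^{-m}$. Summing over $P$ and $j$ proves (11).

On $\mathcal E$, Lemma 3(iv) shows that $\nu_u$ counts all zeros of pre-activations along the ray. So there are at most $2\nu_u$ changes of activity along it. Move outward along the ray, and select a new pattern whenever the current one differs from the last selected one in more than $\delta N$ neurons. At most $1+2\nu_u/(\delta N)$ patterns are selected.

Do this for each $u$ in a maximal $(\delta/L)$-separated subset $\mathcal U_\delta$ of $\mathcal U$. Comparing volumes in a spherical shell gives

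$$
|\mathcal U_\delta|\le2d(3L/\delta)^{d-1}\le(12L/\delta)^{d-1}.
$$

By Lemma 3(i) and (10), every $P(x)$ differs from a selected pattern in at most $13d+C(\delta N+K)+\delta N\le C\delta N$ neurons. Set $m(\delta)=\sum_{u\in\mathcal U_\delta}(1+2\nu_u/(\delta N))$ and use (11). If the biases vanish, the pattern is constant on each ray, so one pattern per ray suffices. ∎

We can now improve the upper bound in (1).

**Theorem 1.** *Assume (2), and let $0\le t\le d\Lambda$. For any independent symmetric biases, with probability at least $1-Ce^{-t}$,*

$$
\mathrm{Lip}_2(\Phi)\le(1+C\eta)\sqrt{2d\log(L\Lambda^2)+4t}+C\sqrt d .
$$

*If the biases vanish, $2d$ can be replaced by $2(d-1)$.*

*Proof.* Put $\delta_k=4^{-k}\Lambda^{-2}$. Since $\Lambda^2\le2L$, we have $\delta_0\ge\eta^2/L=K/N$. Let $k_*$ be the last index with $\delta_k\ge K/N$. For $k\le k_*$, let $\mathcal N_k$ be the set given by Lemma 4 for $\delta_k$. Let $\mathcal N_{k_*+1}$ be the set of all patterns of nonzero inputs.

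By Markov's inequality, with probability at least $1-Ce^{-t}$ the conclusions of Lemmas 3 and 4 hold and

$$
|\mathcal N_k|\le2^{k+1}e^t(12L/\delta_k)^d\quad\text{for all }k\le k_*.\tag{12}
$$

In particular, $\log|\mathcal N_k|\le Cd(\Lambda+k)$. This also holds for $k=k_*+1$. Indeed, with $w=K/d$, the inequality $\delta_{k_*+1}<K/N$ reads $e^w/w<4^{k_*+1}eL\Lambda^2$. Thus $K\le Cd(\Lambda+k_*)$, and Lemma 3(i) applies.

Condition on such hidden layers. For a fixed $N\times d$ matrix $J$, Gaussian concentration gives

$$
\mathbb P\big(\|J^Tg\|>\|J\|(\sqrt d+\sqrt{2s})\big)\le e^{-s}.\tag{13}
$$

For a pattern $P$, let $P_k$ be a closest element of $\mathcal N_k$, so that $P_{k_*+1}=P$. By Lemma 3(iii) and the concavity of $H$,

$$
\|J_L^{P_{k+1}}-J_L^{P_k}\|^2\le C\delta_k\log(eL/\delta_k)\le C\delta_k(\Lambda+k).
$$

At level $k$ there are at most $e^{Cd(\Lambda+k)}$ such differences. By (13) and a union bound, with probability at least $1-Ce^{-d\Lambda}$, every $P$ satisfies

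$$
\|(J_L^P-J_L^{P_0})^Tg\|\le C\sqrt d\sum_{k\ge0}2^{-k}\frac{\Lambda+k}{\Lambda}\le C\sqrt d .
$$

By (13) and Lemma 3(ii), with probability at least $1-e^{-t}$,

$$
\max_{P\in\mathcal N_0}\|(J_L^P)^Tg\|\le(1+C\eta)\Big(\sqrt d+\sqrt{2\log|\mathcal N_0|+2t}\Big).
$$

Adding these estimates and using (4) and (12) proves the bound. If the biases vanish, the exponent in (12) is $d-1$. ∎

## III. Angle Shrinkage and the Matching Lower Bound

The lower bound in [1] applies Sudakov minoration to finite differences of the network, which loses a constant factor. We follow the derivatives themselves and show that they become almost orthogonal. This depends on how slowly a layer shrinks small angles.

Let $x,x'$ be unit vectors at an angle $\theta\in(0,\pi)$. Let $W$ have $N$ rows and independent $\mathcal N(0,2/N)$ entries, and put $\psi(\theta)=(\sin\theta-\theta\cos\theta)/\pi$. In our normalization, Section II and the proof of Corollary 2 in [11] give

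$$
\mathbb E\|\rho(Wx)-\rho(Wx')\|^2=\|x-x'\|^2-2\psi(\theta)\ge\tfrac12\|x-x'\|^2.\tag{14}
$$

The equality is a form of the arc-cosine kernel [12]. We also need its matrix version from [13]. If $D,D'$ are the diagonal indicator matrices of the positive coordinates of $Wx,Wx'$, then

$$
\mathbb E\,W^TDW=I,\qquad \mathbb E\,W^TDD'W=\Big(1-\frac\theta\pi\Big)I+\frac{\sin\theta}\pi M.\tag{15}
$$

Here $M$ is the symmetric matrix that exchanges $x$ and $x'$ and vanishes on the orthogonal complement of their span.

Define $\varphi=\varphi(\theta)\in(0,\pi/2]$ by $\cos\varphi=\cos\theta+\psi(\theta)$, so that $\varphi\le\theta$. We need two consequences of these formulas. First, $\psi(\theta)\le\theta^3/(3\pi)$ and $\|x-x'\|\ge2\theta/\pi$. Since $\log(1-s)\ge-2s$ on $[0,1/2]$, the inequality in (14) gives

$$
\frac12\log\Big(1-\frac{2\psi(\theta)}{\|x-x'\|^2}\Big)\ge-\theta.\tag{16}
$$

Second, put $p=1-\theta/\pi$ and $\kappa(\theta)=p\sin\theta/\sin\varphi$. Then

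$$
\sin^2\varphi-p^2\sin^2\theta=1-\Big|pe^{i\theta}+\frac{\sin\theta}\pi\Big|^2\ge1-p-\frac{\sin\theta}{\pi}\ge c\theta^3 .
$$

Dividing by $\sin^2\varphi\le\theta^2$, we obtain

$$
0\le\kappa(\theta)\le e^{-c\theta}.\tag{17}
$$

The next lemma carries these one-layer estimates through the network. Martingale methods were used to follow angles across layers in [5].

**Lemma 5.** *Let the biases vanish. Fix unit vectors $v,x,x'$, where the angle $\theta_0$ between $x$ and $x'$ lies in $(0,\pi)$. With probability at least $1-Ce^{-3K}$, no pre-activation vanishes at $x$ or $x'$, and the cosine $q$ of the angle between $J_L^{P(x)}v$ and $J_L^{P(x')}v$ satisfies*

$$
q\le C\,(L\|x-x'\|)^{-c}+|v^Tx|+C\eta.\tag{18}
$$

*If $v$ is orthogonal to $x$ and $x'$, then also $q\le e^{-\theta_0/\pi}+C\eta$.*

*Proof.* Let $x_l,x_l',a_l,a_l'$ be the unit vectors along $f_l(x)$, $f_l(x')$, $J_l^{P(x)}v$ and $J_l^{P(x')}v$. Write $x_l'=\cos\theta_l\,x_l+\sin\theta_l\,e_l$, where $e_l\perp x_l$ is a unit vector. We follow the quantities

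$$
\chi_l=\|x_l-x_l'\|,\qquad\alpha_l=a_l^Tx_l,\qquad\zeta_l=a_l^Te_l,\qquad q_l=a_l^Ta_l'.
$$

Condition on the first $l$ layers. Put $W=W_{l+1}$, and let $D,D'$ be the activity matrices of this layer at $x,x'$. Let $\Gamma$ be the Gram matrix of

$$
X=\rho(Wx_l),\quad Y=\frac{\rho(Wx_l')-\rho(Wx_l)}{\chi_l},\quad U=DWa_l,\quad U'=D'Wa_l',
$$

and let $\bar\Gamma$ be its conditional mean. Each coordinate of these vectors is bounded in modulus by that of an $\mathcal N(0,2/N)$ variable. So each entry of $\Gamma$ is a sum of $N$ independent variables with sub-exponential norm at most $C/N$.

Let $Y^\perp$ be the component of $Y$ orthogonal to $X$, and put $X'=X+\chi_lY$. Then $\cos\theta_{l+1}=X^TX'/(\|X\|\|X'\|)$, and

$$
\frac{\chi_{l+1}}{\chi_l}=\frac{\|Y^\perp\|}{\|X'\|\cos(\theta_{l+1}/2)},\qquad
\alpha_{l+1}=\frac{U^TX}{\|U\|\|X\|},
$$

$$
\zeta_{l+1}=\frac{U^TY^\perp}{\|U\|\|Y^\perp\|},\qquad
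q_{l+1}=\frac{U^TU'}{\|U\|\|U'\|}.
$$

Regard these expressions as functions of $\Gamma$. At $\bar\Gamma$, the norms of $X,X',U,U'$ equal $1$ and the new angle is $\varphi(\theta_l)\le\pi/2$. By (14), we also have $\|Y^\perp\|^2=\|Y\|^2\cos^2(\varphi/2)\in[1/4,1]$ there. Hence $\log(\chi_{l+1}/\chi_l)$, $\alpha_{l+1}$, $\zeta_{l+1}$ and $q_{l+1}$ have first and second derivatives bounded by $C$ on a ball of radius $c$ about $\bar\Gamma$, uniformly in $\chi_l\le2$.

Expand each of these four functions about $\bar\Gamma$. By Bernstein's inequality, $\|\Gamma-\bar\Gamma\|\le C\sqrt{K/N}$ in all layers with probability at least $1-Ce^{-3K}$. Stop the process at the first failure of this bound. Until then, all the quantities are well defined, and almost surely no pre-activation vanishes. The quadratic remainders sum to at most $CLK/N=C\eta^2$.

The linear terms are martingale differences. Their conditional moment generating functions are at most $\exp(C\lambda^2/N)$ for $|\lambda|\le cN$. By Chernoff's bound, their sums over all intervals of layers are at most $C\eta$ in modulus, with probability at least $1-Ce^{-3K}$.

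It remains to evaluate the functions at $\bar\Gamma$. By (15), the conditional means of $U^TX$ and $U^TX'$ are $\alpha_l$ and $\alpha_l\cos\varphi+(1-\theta_l/\pi)\zeta_l\sin\theta_l$. Using (14)–(16), we get

$$
\begin{aligned}
\log\chi_{l+1}&\ge\log\chi_l-\theta_l+\epsilon_l^{(1)},\\
\alpha_{l+1}&=\alpha_l+\epsilon_l^{(2)},\\
\zeta_{l+1}&=\kappa(\theta_l)\zeta_l+\epsilon_l^{(3)},\\
q_{l+1}&=\Big(1-\frac{\theta_l}\pi\Big)q_l+\frac{\sin\theta_l}{\pi}\,a_l^TM_la_l'+\epsilon_l^{(4)}.
\end{aligned}
$$

Each error sequence has all its interval sums bounded in modulus by $C\eta$. Also, $|a_l^TM_la_l'|\le\|M_la_l\|\le|\alpha_l|+|\zeta_l|$.

When a recursion with multipliers in $[0,1]$ is unrolled, its errors receive nondecreasing weights in $[0,1]$. By summation by parts, their total is still at most $C\eta$. Put $\Theta_l=\sum_{k<l}\theta_k$ and $\Theta=\Theta_L$. By (17),

$$
|\alpha_l|\le|\alpha_0|+C\eta,\qquad|\zeta_l|\le|\zeta_0|e^{-c\Theta_l}+C\eta,
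$$

where we may take $c\le1/\pi$. The weights $(\theta_l/\pi)\prod_{l<k<L}(1-\theta_k/\pi)$ sum to at most $1$, and the $l$th weight is at most $\theta_le^{-c(\Theta-\Theta_l)}$. Since $q_0=1$, the last recursion gives

$$
q_L\le e^{-\Theta/\pi}+|\zeta_0|\,\Theta e^{-c\Theta}+|\alpha_0|+C\eta.\tag{19}
$$

The first recursion gives $\theta_l\ge\chi_l\ge\chi_0e^{-\Theta}/2$. Summing over $l<L$ yields $e^{2\Theta}\ge2\Theta e^{\Theta}\ge L\chi_0$, so (19) implies (18). If $v\perp x,x'$, then $\alpha_0=\zeta_0=0$, and the last claim follows from $\Theta\ge\theta_0$. ∎

Combining Lemma 5 with Theorem 1 gives the leading constant.

**Theorem 2.** *For each $\varepsilon\in(0,1/2)$ there is $L_0(\varepsilon)$ with the following property. Let $d\ge2$, $L\ge L_0(\varepsilon)$ and $N\ge C\varepsilon^{-2}\log(2/\varepsilon)\,dL\log(eL)$. For any independent symmetric biases, with probability at least $1-L^{-c\varepsilon^2d}$, all norms on $\mathbb R^d$ simultaneously satisfy*

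$$
(1-\varepsilon)R_X\sqrt{2(d-1)\log L}\le\mathrm{Lip}_X(\Phi)\le(1+\varepsilon)R_X\sqrt{2d\log L}.\tag{20}
$$

*If the biases vanish, $2d$ can be replaced by $2(d-1)$ in the upper bound.*

*Proof.* It suffices to prove (20) for small $\varepsilon$, with $1\pm C\varepsilon$ in place of $1\pm\varepsilon$. By (3), $\eta\le\varepsilon$. The upper bounds follow from Theorem 1 with $t=\varepsilon d\log L$, because $\mathrm{Lip}_X\le R_X\mathrm{Lip}_2$.

For the lower bound, we use an observation of [1]. The zero-bias network with the same weights is the pointwise limit of $\Phi(rx)/r$ as $r\to\infty$, so its Lipschitz constants are at most those of $\Phi$. We may thus assume that the biases vanish. Define

$$
\omega(v)=\sup_{x\in\mathbb R^d,\ s>0}\frac{\Phi(x+sv)-\Phi(x)}s .
$$

Then $\mathrm{Lip}_X(\Phi)\ge\omega(v)/\|v\|_X$ and $|\omega(v)-\omega(v')|\le\mathrm{Lip}_2(\Phi)\|v-v'\|$.

Fix unit vectors $v$ and $x_*\perp v$. Choose $T=T(\varepsilon)\ge1$ so that the first term in (18) is at most $\varepsilon$ whenever $\|x-x'\|\ge T/L$. By a volume bound, the ball of radius $\varepsilon$ in $x_*^\perp$ contains

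$$
m=\big\lceil(\varepsilon L/T)^{d-1}\big\rceil\le e^K
$$

points $y_i$ at mutual distances at least $T/L$. Put $x^{(i)}=y_i+\sqrt{1-\|y_i\|^2}\,x_*$. These unit vectors lie in an open hemisphere, are $T/L$-separated, and satisfy $|v^Tx^{(i)}|\le\varepsilon$.

Let $a^{(i)}=J_L^{P(x^{(i)})}v$. Apply Lemma 5 to every pair, together with Lemma 3(ii). With probability at least $1-Ce^{-K}$,

$$
\omega(v)\ge\max_i g^Ta^{(i)},\qquad\|a^{(i)}\|\le2,\qquad\|a^{(i)}-a^{(k)}\|^2\ge2(1-C\varepsilon)\quad(i\ne k).
$$

Condition on the hidden layers, and compare the $g^Ta^{(i)}$ with independent $\mathcal N(0,1-C\varepsilon)$ variables. For $L\ge L_0(\varepsilon)$, the Sudakov–Fernique inequality gives

$$
\mathbb E_g\max_ig^Ta^{(i)}\ge(1-C\varepsilon)\sqrt{2\log m}\ge(1-C\varepsilon)\sqrt{2(d-1)\log L}.
$$

By Gaussian concentration, the maximum falls more than $\varepsilon\sqrt{d\log L}$ below its mean with probability at most $L^{-\varepsilon^2d/8}$. Hence

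$$
\omega(v)\ge(1-C\varepsilon)\sqrt{2(d-1)\log L}\tag{21}
$$

with probability at least $1-CL^{-\varepsilon^2d/8}$.

Take a union bound over an $\varepsilon$-net of the unit sphere. Its size is at most $(3/\varepsilon)^d$, which is absorbed by enlarging $L_0$. The upper bound on $\mathrm{Lip}_2$ extends (21) to all unit vectors, with a larger $C$. Choosing a unit vector with $\|v\|_X=1/R_X$ completes the proof. ∎

The following corollary closes the gap in (1) at every depth.

**Corollary 3.** *Let $d\ge2$, $L\ge1$ and $N\ge CdL\log(eL)$. For any independent symmetric biases and any fixed norm on $\mathbb R^d$, with probability at least $1-C(eL)^{-cd}$,*

$$
cR_X\sqrt{d\log(eL)}\le\mathrm{Lip}_X(\Phi)\le CR_X\sqrt{d\log(eL)}.
$$

*In particular, $\mathrm{Lip}_p(\Phi)$ has order $\sqrt{d\log(eL)}$ for $1\le p\le2$, and order $d^{1-1/p}\sqrt{\log(eL)}$ for $2\le p\le\infty$.*

*Proof.* The upper bound is Theorem 1 with $t=d\Lambda$. For $L\ge L_0(1/4)$, the lower bound follows from Theorem 2.

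For smaller $L$, the factor $\Lambda$ is bounded, and we may assume that $d$ is large by adjusting $C$. Reduce to zero biases as before, and fix a unit vector $v$ with $\|v\|_X=1/R_X$. There are $\lceil e^{cd}\rceil\le e^K$ unit vectors in $v^\perp$ whose mutual angles lie in $[\pi/3,2\pi/3]$. By the last claim of Lemma 5 and Lemma 3(ii), with probability at least $1-Ce^{-K}$ the corresponding vectors $a^{(i)}$ have norms at most $2$ and mutual distances at least $1/2$. The Sudakov–Fernique inequality and Gaussian concentration then give $\omega(v)\ge c\sqrt d$ with probability at least $1-Ce^{-cd}$. ∎

## IV. Discussions and Conclusions

We have shown that the lower bound in (1) is the true order for all independent symmetric biases. The terms $\sqrt L$ and $\sqrt{\log N}$ can be removed, along with the assumptions on densities and tails. By Lemma 3(ii), the gradient at a fixed nonzero input has norm close to $\sqrt d$ when $d$ is large and $\eta$ is small. In high dimension, the worst input is therefore more sensitive than a typical one by a factor asymptotic to $\sqrt{2\log L}$.

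Neither constant in (20) can be improved. Theorem 2 shows that zero biases attain $\sqrt{2(d-1)\log L}$. For the other end, give the first layer $\mathcal N(0,2/N)$ biases and the other layers zero biases. Then $\Phi(x)=\tilde\Phi(x,1)$, where $\tilde\Phi$ is a zero-bias network on $\mathbb R^{d+1}$. Repeat the proof of (21) for $\tilde\Phi$, with $x_*$ the last coordinate vector and $v\in\mathbb R^d\times\{0\}$. Every point used there is a positive multiple of some $(x,1)$, so by homogeneity its derivative in the direction $v$ is also a derivative of $\Phi$. This gives the value $\sqrt{2d\log L}$.

The symmetry assumption cannot be dropped from the upper bound. If the biases are positive constants that grow fast enough from layer to layer, then with high probability all neurons are active near the origin. The gradient there is $W_1^T\cdots W_L^Tg$, whose norm under (2) is typically of order $2^{L/2}\sqrt d$.

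Two questions remain. For fixed $d$, we have not determined how the leading constant depends on the bias distributions within the factor $\sqrt{d/(d-1)}$ allowed by (20). Our proofs also use the Gaussian law of the weights, and we do not know whether the same constant holds for other weight distributions.
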